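# Dimension, dependence, and the optimal batch size for CVaR-based variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ samples per iteration, projected stochastic approximation reaches only a neighborhood of the solution of a variational inequality defined by the conditional value-at-risk (CVaR). We determine how small this neighborhood can be made when the empirical CVaR is replaced by any bounded, time-invariant function of the current batch and iterate that is continuous in the iterate. For strongly monotone problems with bounded costs, dimension $n\ge2$, and a fixed risk level $\alpha\in(0,1)$, the optimal worst-case radius has exact order $\sqrt n\,\min\{n,N\}/N^2$. If the cost components are independent, the order is $\sqrt n/N^2$. Dependence therefore costs a factor $\min\{n,N\}$. For $n\ge N^4$ and $N\to\infty$, we also find the leading constant. The results concern the limiting error, and the lower bounds do not cover methods that carry additional state.

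## I. Introduction

Equilibria of games with risk-averse players often solve a variational inequality (VI) whose components are CVaRs of uncertain costs. The CVaR has no unbiased estimator. A stochastic approximation (SA) scheme with a fixed batch size $N$ therefore settles near the solution rather than at it. Verbree and Cherukuri [1] showed that, under strong monotonicity, a batch size of order $n/(\alpha\epsilon^4)$ gives accuracy $\epsilon$. We ask how far the batch size can be reduced if the samples are used in the best possible way.

*Literature review.* The sample bound in [1] is proved for a penalty-driven and a multiplier-driven algorithm. It rests on a bias bound of order $\sqrt{n/(\alpha N)}$ for the empirical CVaR. The sequel [2] proves convergence to a neighborhood for the projected algorithm with bounded batches. A sampling error of order $N^{-1/2}$ also appears in the distributed scheme of [3]. A different approach adds state variables, such as the threshold in the Rockafellar–Uryasev formula [4]; see [5], [6]. We know of no earlier lower bound for arbitrary update rules in the projected algorithm.

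Several of our tools come from other areas. The upper bound uses Newman's rational approximation of the sign function [7] and the clearing of positive denominators, as in [8]. The exponent $2$ parallels Popov's rate of rational approximation for functions with derivative of bounded variation [9]. Our main lower bound is related in spirit to threshold-degree bounds for composed functions [10], [11]. In our setting the variables are the probabilities of a joint law, while the target depends only on its marginals, and this requires a different argument. Moment-matching priors and Bernstein's constant are used for estimating nonsmooth functionals in [12].

*Statement of Contributions.* We fix $\alpha\in(0,1)$ and consider the time-invariant projected schemes and the bounded, strongly monotone problems of Section III.

1. The optimal limiting error has order $\sqrt n\min\{n,N\}/N^2$, with no logarithmic gap (Theorem IV.8). The optimal batch size thus has order $\min\{n^{3/4}\epsilon^{-1/2},\,n^{1/2}\epsilon^{-1}\}$. The main step is a lower bound in which $n$ components compete for the same $N$ samples.
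2. With independent components this competition disappears, and the error has order $\sqrt n/N^2$.
3. When $n\ge N^4$, the minimum-bias estimator is asymptotically optimal among all these rules, including the constant (Theorem IV.9). By contrast, when $n$ is much smaller than $N$, the optimal error is far below the worst-case bias of every estimator.

*Organization.* Section II collects the tools, and Section III defines the problem. Section IV gives the update rules, the lower bounds, and the resulting batch sizes. Section V concludes.

## II. Preliminaries

We write $[x]_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal H}$ for the projection onto $\mathcal H$, and $T_D$ for the Chebyshev polynomial of degree $D$. The level $\alpha\in(0,1)$ is fixed, and $a:=\min\{\alpha,1-\alpha\}$.

### A. Variational inequalities

Let $\mathcal H\subset\mathbb R^n$ be nonempty, compact and convex. A point $h^*\in\mathcal H$ solves $\mathrm{VI}(F,\mathcal H)$ if $(h-h^*)^\top F(h^*)\ge0$ for all $h\in\mathcal H$. Suppose $F$ is continuous and strongly monotone with constant $1$, that is, $(F(h)-F(h'))^\top(h-h')\ge\|h-h'\|^2$ on $\mathcal H$. Then there is a unique solution, and
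$$(h-h^*)^\top F(h)\ge\|h-h^*\|^2\qquad\text{for all }h\in\mathcal H.\tag{1}$$

### B. Conditional Value-at-Risk

For a random variable $Z$ with values in $[0,1]$, let $\phi(t):=t+\alpha^{-1}\mathbb E[Z-t]_+$ and $\psi(p):=\min\{1,p/\alpha\}$. Then
$$\mathrm{CVaR}_\alpha[Z]=\min_{t\in[0,1]}\phi(t)=\int_0^1\psi\big(\mathbb P(Z>t)\big)\,dt.\tag{2}$$

### C. Polynomial functionals and approximation

A functional $g$ of a probability law $P$ *has degree $d$* if $g(P)=\int\Phi\,dP^{\otimes d}$ for some bounded measurable $\Phi$. Such a functional also has every larger degree. Degrees add under products. They are preserved by linear combinations, by integration of uniformly bounded kernels over a parameter, and by passing $P$ through a fixed Markov kernel. Along a segment of laws, $g$ is an ordinary polynomial of degree at most $d$.

Let $e_N$ be the error of the best uniform approximation of $\psi$ on $[0,1]$ by polynomials of degree at most $N$. We use three classical facts.

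- **(A1)** If a real polynomial of degree at most $N$ has modulus $1$ at an endpoint of $[0,1]$, then its maximum modulus on the opposite half of $[0,1]$ is at least $1/T_N(3)\ge6^{-N}$ [13].
- **(A2)** There are finitely supported probability measures $\mu_\pm$ on $[0,1]$ whose moments agree up to order $N$ and such that $\int\psi\,d(\mu_+-\mu_-)=2e_N$. This is the dual form of Chebyshev's alternation theorem [12], [13].
- **(A3)** For $|c|<1$, the best uniform approximation error of $|x-c|$ on $[-1,1]$ in degree $N$ is $(\beta_*\sqrt{1-c^2}+o(1))/N$, where $\beta_*=0.2801\ldots$ is Bernstein's constant [14].

Since $\psi(p)=(p+\alpha-|p-\alpha|)/(2\alpha)$, fact (A3) gives
$$e_N=(1+o(1))\,\frac{\beta_*}{2N}\sqrt{\frac{1-\alpha}{\alpha}}.\tag{3}$$

## III. Problem statement and motivating example

A *problem* on $\mathcal H$ consists of a random variable $u$ and measurable costs $C(h,u)\in[0,1]^n$, $h\in\mathcal H$. We require the map with components $F_i(h):=\mathrm{CVaR}_\alpha[C_i(h,u)]$ to be continuous and strongly monotone with constant $1$. These are normalizations: for costs in $[z_1,z_2]$ and constant $c_F$, all error bounds below are multiplied by $(z_2-z_1)/c_F$.

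A *scheme* on $\mathcal H$ with batch size $N$ is a recursion
$$h^{k+1}=\Pi_{\mathcal H}\Big(h^k-\gamma^kG\big(h^k;C(h^k,u^k_1),\dots,C(h^k,u^k_N)\big)\Big).\tag{4}$$
Here $h^0\in\mathcal H$, and the $u^k_j$ are independent copies of $u$. The step sizes $\gamma^k>0$ are deterministic, with $\sum\gamma^k=\infty$ and $\sum(\gamma^k)^2<\infty$. The *rule* $G$ is any bounded Borel map into $\mathbb R^n$ that is continuous in its first argument. The projected algorithm of [1], [2] takes $G$ to be the empirical CVaR.

A scheme is *$\epsilon$-accurate* if, for every problem on $\mathcal H$,
$$\limsup_{k\to\infty}\|h^k-h^*\|\le\epsilon\quad\text{with probability one.}$$
Let $\mathcal E(n,N)$ be the infimum of all $\epsilon$ such that every nonempty compact convex $\mathcal H\subset\mathbb R^n$ admits an $\epsilon$-accurate scheme with batch size $N$. Define $\mathcal E_{\rm ind}(n,N)$ in the same way, using only problems for which $C_1(h,u),\dots,C_n(h,u)$ are independent at each $h$.

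*Two-route networks.* All our lower bounds use one example. Let $n\ge2$ and $m:=\lfloor n/2\rfloor$. Let $s\in\mathbb R^n$ have $m$ entries $1$ and $m$ entries $-1$, with one zero entry if $n$ is odd. For $\ell\in(0,1/2)$ and $u\in[0,1]^n$, set
$$\mathcal H=\{\ell\mathbf 1+xs:|x|\le\ell\},\qquad C(h,u)=h+(1-2\ell)u.\tag{5}$$
These are the link flows of a network with two routes of $m$ links each and demand $2\ell$, with risk assessed link by link. For $n=2$ this is a routing game in the sense of [1]. Define
$$\Psi:=\frac1{2m}\sum_is_i\,\mathrm{CVaR}_\alpha[u_i].$$
Then $s^\top F(h)=2m\big(x+(1-2\ell)\Psi\big)$. Hence the solution is $x^*=\Pi_{[-\ell,\ell]}(-(1-2\ell)\Psi)$, and $\|h-h^*\|=\sqrt{2m}\,|x-x^*|$.

## IV. Optimal accuracy of stochastic approximation for $\mathrm{VI}(F,\mathcal H)$

### A. Rescaled update rules

The rule need not estimate $F$. It is enough to estimate a positive multiple of $F$, even if the multiplier is unknown.

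**Lemma IV.1** *(Convergence under rescaling):* Suppose that at every $h\in\mathcal H$ the mean of $G$ equals $w(h)(F(h)+e(h))$, where $w(h)\ge1$ is a scalar and $\|e(h)\|\le\epsilon$. Then $\limsup_k\|h^k-h^*\|\le\epsilon$ with probability one.

*Proof.* Let $U(h):=[\|h-h^*\|-\epsilon]_+^2$. This is the squared distance to a ball, so its gradient is $2$-Lipschitz. Projection onto $\mathcal H$ does not increase $U$. By (1), $\nabla U(h)^\top\mathbb E G\ge2U(h)$. Therefore
$$\mathbb E[U(h^{k+1})\mid h^0,\dots,h^k]\le(1-2\gamma^k)U(h^k)+(\gamma^k)^2\sup\|G\|^2.$$
By the Robbins–Siegmund theorem [15], almost surely $U(h^k)$ converges and $\sum\gamma^kU(h^k)<\infty$. The limit is thus zero. ∎

With the bias bound of [1], this lemma gives error $O(\sqrt{n/N})$ for the empirical CVaR. The next result shows what a better estimator can achieve.

**Lemma IV.2** *(Minimum-bias estimator):* Over all laws on $[0,1]$, the smallest worst-case bias of an $N$-sample estimator of the CVaR is $e_N$. Consequently, $\mathcal E(n,N)\le\sqrt n\,e_N$.

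*Proof.* Let $p$ be the best approximation of $\psi$ in degree $N$. The functional $\int_0^1p(\mathbb P(Z>t))\,dt$ has degree $N$, and by (2) it is within $e_N$ of the CVaR. Conversely, if $Z$ is Bernoulli with mean $\theta$, its CVaR is $\psi(\theta)$, while the mean of any estimator is a polynomial in $\theta$ of degree at most $N$. For the last claim, apply the estimator to each component and use Lemma IV.1. ∎

To go below this bias, we approximate the CVaR by a ratio of polynomial functionals. The building block is a sign test whose denominator has low degree.

**Lemma IV.3** *(Sign tests):* Let $D,\nu\in\mathbb N$. There are a polynomial $b_D$ of degree at most $5D$ and a rational function $\sigma$, both mapping $[-1,1]$ into $[0,1]$, such that on $[-1,1]$
$$|y|\,|b_D(y)-\mathbf 1_{y>0}|\le\frac1D,\qquad|y|\,|\sigma(y)-\mathbf 1_{y>0}|\le\frac{(\nu+2)2^{-\nu}}{D}.$$
Moreover, there is a polynomial $q\ge1$ of degree at most $6\nu^2$ such that $q\sigma$ is a polynomial of degree at most $5\nu D+6\nu^2$.

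*Proof.* Let $D'\in\{D,D+1\}$ be odd. Put
$$K(t):=\big(T_{D'}(t)/t\big)^4,\qquad b(y)=b_D(y):=\int_{-1}^yK\Big/\int_{-1}^1K.$$
The even polynomial $K$ satisfies $K(t)\le t^{-4}$ on $[-1,1]$. Since $|T_{D'}(\sin\varphi)|=|\sin D'\varphi|$, it also satisfies $K(t)\ge(2D'/\pi)^4$ for $|t|\le1/D'$. Hence $\int_{-1}^1K\ge D^3/4$. For $y>0$ and $z:=Dy$, we obtain
$$\beta:=b(-y)=1-b(y)\le\min\{1/2,\,2z^{-3}\}.$$
Thus $z\beta\le\min\{z/2,2z^{-2}\}\le1$, which proves the first bound.

Following Newman [7], define
$$R(z):=\prod_{j=-\nu}^{\nu}(1+2^jz)^{2\nu},\qquad q(y):=R(Dy)+R(-Dy),\qquad\rho(y):=\frac{R(Dy)}{q(y)}.$$
Then $q\ge1$, $0\le\rho\le1$, and $\rho(-y)=1-\rho(y)$. If $z\in[2^{-\nu},2^\nu]$, some factor has $2^jz\in[1,2]$, so $\rho(-y)\le R(-z)/R(z)\le9^{-\nu}$. Now set
$$\sigma:=b^\nu+\big(1-b^\nu-(1-b)^\nu\big)\rho.$$
The degree bounds and $0\le\sigma\le1$ are immediate. For $y>0$,
$$1-\sigma(y)=\sigma(-y)\le\beta^\nu+\nu\beta\rho(-y).$$
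We have $z\beta^\nu\le2^{1-\nu}$. Considering $z<2^{-\nu}$, $z>2^\nu$, and the range between them separately gives $z\beta\rho(-y)\le2^{-\nu}$. The second bound follows. ∎

**Proposition IV.4** *(CVaR as a ratio):* Let $L\ge0$ and $M\ge2^L$ be integers. There are functionals $A$ of degree $576\cdot2^L+86M$ and $B\ge1$ of degree $576\cdot2^L$ such that, for every law $P$ on $[0,1]$ and $Z\sim P$,
$$\Big|\frac{A(P)}{B(P)}-\mathrm{CVaR}_\alpha[Z]\Big|\le\frac{3}{\alpha2^LM}.$$

*Proof.* Put $y(t):=P(Z>t)-\alpha$. This function is nonincreasing, and $-y(t)/\alpha$ is a subgradient of the convex function $\phi$ at $t$. For fixed $t$, both $y(t)$ and $\phi(t)$ are functionals of degree one.

Consider a random bisection of $[0,1]$ with steps indexed by $r=L,\dots,1$. At step $r$ the current interval $I$ has length $2^{r-L}$; call its midpoint $t$. Keep the right half with probability $\sigma_r(y(t))$, and otherwise keep the left half. Here $\sigma_r$, with denominator $q_r$, is the test of Lemma IV.3 for $\nu=4r$ and $D=\lceil2^{-r}M\rceil$.

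If the choice agrees with the sign of $y(t)$, the minimum of $\phi$ over the current interval is unchanged. Otherwise it increases by at most $|I|\,|y(t)|/(2\alpha)$, because both halves contain $t$. The expected total increase is therefore at most
$$\sum_{r=1}^L\frac{2^{r-L-1}}\alpha\cdot\frac{(4r+2)2^{-4r}}{2^{-r}M}=\frac1{\alpha2^LM}\sum_{r=1}^L(2r+1)4^{-r}\le\frac2{\alpha2^LM}.$$
On a final interval $I=[t_0,t_0+2^{-L}]$, monotonicity of $y$ gives $\min_I\phi=\phi(t_0)-\alpha^{-1}\int_I[y(t)]_+dt$. By Lemma IV.3, this is within $1/(\alpha2^LM)$ of
$$v_I:=\phi(t_0)-\alpha^{-1}\int_Iy(t)\,b_M(y(t))\,dt,$$
which has degree $6M$. If $\pi_I$ is the probability of ending in $I$, then $\sum_I\pi_Iv_I$ has the claimed accuracy.

Let $B$ be the product of $q_r(y(t))$ over all internal nodes of the bisection tree, and let $A:=B\sum_I\pi_Iv_I$. There are $2^{L-r}$ nodes at step $r$, so $B$ has degree $\sum_r2^{L-r}\cdot96r^2\le576\cdot2^L$. Each $\pi_I$ contains one test per step. Hence $B\pi_I$ is a polynomial functional whose degree exceeds this bound by at most $\sum_r5\cdot4r\cdot2^{1-r}M\le80M$. Multiplication by $v_I$ adds $6M$. ∎

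### B. Lower bounds

We first show that an accurate scheme must determine the sign of $\Psi$ through a functional of degree $N$.

**Lemma IV.5** *(Sign obstruction):* Let $\Omega$ be finite, and let $u\in[0,1]^n$ be generated from $\omega\in\Omega$ by a fixed Markov kernel. Write $\Psi(P)$ for the value of $\Psi$ when $\omega\sim P$. Let $\mathcal P$ be a compact set of laws on $\Omega$ on which $|\Psi|\ge\tau>0$. Suppose no functional $g$ of degree $N$ satisfies $g\Psi>0$ throughout $\mathcal P$. Then, for each $\ell\in(0,1/2)$,
$$\mathcal E(n,N)\ge\sqrt{2m}\,\min\{\ell,(1-2\ell)\tau\}.$$
If $u$ has independent components under every $P\in\mathcal P$, the same bound holds for $\mathcal E_{\rm ind}(n,N)$.

*Proof.* The vectors $\operatorname{sign}(\Psi(P))P^{\otimes N}$, $P\in\mathcal P$, form a compact set in a finite-dimensional space. By the hypothesis and the separation theorem, their convex hull contains zero. Hence the hypothesis already holds for a finite family $\{P_j\}\subset\mathcal P$. Let $\varsigma_j:=\operatorname{sign}\Psi(P_j)$. Both signs occur, since otherwise a constant $g$ would work.

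Smooth each component of $u$ independently. With probability $1-\eta$ replace $u_i$ by $(1-\eta)u_i+\eta U_i$, and otherwise by $U_i$, where $U_i$ is uniform on $[0,1]$. This preserves independence and changes each CVaR by at most $\eta+\eta/\alpha$. It also gives $u$ a positive density on $(0,1)^n$. Call (5), with the noise so obtained from $P_j$, problem $j$.

Suppose a scheme is $\epsilon$-accurate on these problems, with $\epsilon$ below the claimed bound. For small $\eta$ there is then $b\in(0,\ell)$ such that, on each problem $j$,
$$\varsigma_jx^k<-b\quad\text{for all large }k,\text{ with probability one.}\tag{6}$$
The recursion (4) reads
$$x^{k+1}=\Pi_{[-\ell,\ell]}\big(x^k-\gamma^k(g_{x^k}(P_j)+\xi^k)\big).$$
Here $g_x(P)$ is the mean of $s^\top G/(2m)$ at $x$, and the $\xi^k$ are bounded martingale differences. Each $g_x$ has degree $N$. Also, $g_x(P_j)$ is continuous in $x$, by dominated convergence and the $L^1$-continuity of translations of a density.

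By hypothesis, the finitely many closed sets $\{x\in[-b,b]:\varsigma_jg_x(P_j)\le0\}$ cover $[-b,b]$. One of them therefore contains an interval $[b_1,b_2]$ with $b_1<b_2$. By symmetry, assume that its index $j$ has $\varsigma_j=1$. On problem $j$, the drift in $[b_1,b_2]$ is then nonnegative.

Let $\zeta:=(b_2-b_1)/4$, and choose $k_0$ so large that the following hold.

- Every step from time $k_0$ on has length at most $\zeta$.
- On problem $j$, conditionally on the past, all sums $\sum_{k=k_0}^{k'}\gamma^k\xi^k$ lie in $[-\zeta,\zeta]$ with probability at least $1/2$. This follows from Doob's inequality.
- On some problem with negative sign, $x^{k_0}>b$ has positive probability. This follows from (6).

The noise laws are mutually absolutely continuous, so $x^{k_0}>b$ has positive probability on problem $j$ too. Suppose that this event and the event in the second item both occur. Whenever the iterate leaves $(b_2,\ell]$, it lands at or above $b_2-\zeta$. While it remains in $[b_1,b_2]$, the drift is nonnegative and the noise lowers it by at most $2\zeta$ in total. It therefore never falls below $b_1\ge-b$. This contradicts (6). ∎

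Next we construct noise for which $\Psi$ oscillates. Given points $t_{-r-1}<\dots<t_{r+1}$ in $[-1,1]$ with gaps at least $\Delta$, put
$$\delta:=\frac{\Delta}{4(2r+3)}.$$
Their *zigzag* is the continuous function $f$ that satisfies $f(t_j)=(-1)^j\delta$ for $|j|\le r$, vanishes outside $(t_{-r-1},t_{r+1})$, and is linear between consecutive points.

**Lemma IV.6** *(Realizing a zigzag):* For each zigzag $f$, there are two Markov kernels from $\{-1,1\}$ to $[0,1]$ with the following property. If their inputs have mean $\theta$, their outputs $Y,Y'$ satisfy
$$\mathrm{CVaR}_\alpha[Y]-\mathrm{CVaR}_\alpha[Y']=\frac a{2\alpha}f(\theta).$$

*Proof.* The measure $f''$ has total mass zero and total variation at most $(2r+3)\cdot4\delta/\Delta=1$. Thus $f''=\mu'-\mu$ for some probability measures $\mu,\mu'$ on $[-1,1]$, and $f(\theta)=\int[t-\theta]_+\,d(\mu'-\mu)(t)$.

Let $\chi:[0,1)\to[-1,1]$ be the right-continuous quantile function of $\mu$. For an input $\omega$, define $Y\in[0,1]$ by
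$$\mathbb P(Y>y\mid\omega)=\alpha+\tfrac a2\big(\omega-\chi(y)\big),\qquad0\le y<1.$$
The right-hand side is nonincreasing and lies in $[0,1]$. By (2), $\mathrm{CVaR}_\alpha[Y]=1-\frac a{2\alpha}\int[t-\theta]_+\,d\mu(t)$. Define $Y'$ from $\mu'$ in the same way and subtract. ∎

Counting sign changes along a segment of laws shows that $N$ samples cannot follow a zigzag with much more than $N$ teeth. The next result is the core of the paper. It shows that for $d$ possibly dependent bits, $O(N/d)$ teeth per bit already suffice.

**Proposition IV.7** *(Dependent components share the batch):* There is an absolute constant $c>0$ such that, for all integers $1\le d\le N$, some zigzag $f$ with $\delta\ge cd/N^2$ has the following property. For a law $P$ on $\{-1,1\}^d$, let $\theta_i(P)$ be the mean of bit $i$, and let
$$\bar f(P):=\frac1d\sum_{i=1}^df(\theta_i(P)).$$
Then no functional $g$ of degree $N$ satisfies $g(P)\bar f(P)>0$ whenever $|\bar f(P)|\ge\delta/4$.

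*Proof.* Set
$$\nu:=\lceil12N/d\rceil,\quad D:=5000d,\quad J:=10\nu D,\quad r:=\frac J{4d}=2500\cdot5\nu,\quad w:=\frac1{8D}.$$
Thus $\nu\ge12$ and $12N\le\nu d\le13N$. Let $f$ be the zigzag of the points $t_j:=\frac14\sin(\pi j/J)$, $|j|\le r+1$. Since $r+1\le J/3$, we may take $\Delta=1/(3J)$. As $J=O(N)$ and $r=O(N/d)$, we get $\delta\ge cd/N^2$.

Suppose that $g$ exists. It is not identically zero, because the uniform law has $\bar f=\delta$.

*Step 1: a weighted maximizer has few large means.* Define
$$v(t):=\max\{1,|t|/w\}^\nu,\qquad V(P):=\prod_iv(\theta_i(P)).$$
Let $Q$ maximize $|g|/V$ over all laws, and scale $g$ by a positive constant so that $|g(Q)|=1$. Then
$$|g(P)|\le V(P)/V(Q)\qquad\text{for all }P.\tag{7}$$
Let $T:=\{i:|\theta_i(Q)|>2w\}$, and let $S$ be its complement. By (A1), some mixture $P$ of $Q$ with the uniform law, giving $Q$ weight at most $1/2$, has $|g(P)|\ge6^{-N}$. Its means are at most half those of $Q$ in modulus, so $V(P)\le2^{-\nu|T|}V(Q)$. Now (7) yields
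$$|T|\le3N/\nu\le d/4.$$

*Step 2: varying the other means separately.* Let $\theta^0:=(\theta_i(Q))_{i\in S}$. For $\eta\in[-1,1]^S$, define a law $Q_\eta$ as follows. The bits in $T$ have the same joint law as under $Q$. The bits in $S$ are independent of them and of each other, with means $\eta_i$. By (A1), there is $\lambda\in[1/2,1]$ with
$$|g((1-\lambda)Q+\lambda Q_{\theta^0})|\ge6^{-N}.$$
For $t\in[-1/4,1/4]^S$, put
$$P_t:=(1-\lambda)Q+\lambda Q_{\eta(t)},\qquad\eta(t):=\frac{t-(1-\lambda)\theta^0}{\lambda}.$$
This is well defined because $|\eta_i(t)|\le2(1/4+w)\le1$. The law $P_t$ has means $t_i$ on $S$ and the same means as $Q$ on $T$. It is affine in each $t_i$ separately. Hence $p(t):=g(P_t)$ is a polynomial of degree at most $N$ in each variable. By the choice of $\lambda$ and by (7),
$$|p(\theta^0)|\ge6^{-N},\qquad|p(t)|\le\prod_{i\in S}v(t_i).\tag{8}$$

*Step 3: two grids with equal sums.* Define
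$$\kappa(\varphi):=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^{4\nu},\qquad\Theta(\varphi):=p\Big(\big(\tfrac14\sin\varphi_i\big)_{i\in S}\Big)\prod_{i\in S}\kappa(\varphi_i).$$
In each variable, $\Theta$ is a trigonometric polynomial of degree at most $N+4\nu(D-1)<J/2$.

Call the angles $\pi j/J$, $0\le j<2J$, *nodes*. Let $\Lambda_+$ contain the nodes with even $j$, and $\Lambda_-$ those with odd $j$. Each set consists of $J$ equally spaced angles. Thus the average of $\Theta$ over either grid $\Lambda_\pm^S$ is its constant Fourier coefficient, and
$$\sum_{\Lambda_+^S}\Theta=\sum_{\Lambda_-^S}\Theta.\tag{9}$$
Likewise, each Fourier coefficient of $\Theta$ is the average over $\Lambda_+^S$ of $\Theta$ times a character. There are at most $J^{|S|}$ coefficients, so $\max|\Theta|\le\sum_{\Lambda_+^S}|\Theta|$.

The angles $\varphi^0_i:=\arcsin(4\theta_i^0)$ satisfy $|\sin\varphi^0_i|\le1/D$. Hence $\kappa(\varphi_i^0)\ge(2/\pi)^{4\nu}\ge7^{-\nu}$. Together with (8) and $N\le\nu d/12$, this gives
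$$\sum_{\Lambda_+^S}|\Theta|\ge6^{-N}7^{-\nu d}\ge9^{-\nu d}.\tag{10}$$

*Step 4: points with many far coordinates contribute little.* For a node $\varphi=\pi j/J$, let $l:=\operatorname{dist}(j,J\mathbb Z)$. Each value of $l$ occurs for at most four nodes, and $D|\sin\varphi|\ge l/(5\nu)$. Since $\kappa(\varphi)\le\max\{1,D|\sin\varphi|\}^{-4\nu}$, we have
$$\kappa(\varphi)\,v(\tfrac14\sin\varphi)\le2^\nu\max\{1,l/(5\nu)\}^{-3\nu}.$$
Call the node *near* if $l\le r$, and *far* otherwise. Comparison with an integral, using $\nu\ge12$, gives
$$\sum_{\text{all nodes}}\kappa v\le4\cdot2^\nu(5\nu+3)\le4^\nu,\qquad\sum_{\text{far nodes}}\kappa v\le8\cdot2^\nu\,2500^{1-3\nu}\le4^\nu\,2500^{-2\nu}.$$
Call a grid point *bad* if more than $d/4$ of its coordinates are far. Apply (8) and sum over the at most $2^d$ possible sets of far coordinates. On either grid, the sum of $|\Theta|$ over the bad points is then at most
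$$H:=2^d\,4^{\nu d}\,2500^{-\nu d/2}=2^d\,(12.5)^{-\nu d}.$$
Since $(12.5/9)^{12}>6$, we have $3H<9^{-\nu d}$.

*Step 5: the remaining points have opposite signs on the two grids.* Because $J$ is even, $f(\frac14\sin\varphi)=\pm\delta$ at the near nodes of $\Lambda_\pm$. At far nodes it is zero. A point of $\Lambda_\pm^S$ that is not bad has at least $|S|-d/4\ge d/2$ near coordinates. The coordinates in $T$ contribute at most $d\delta/4$ in modulus to $d\bar f$. At such a point, therefore, $\pm\bar f(P_t)\ge\delta/4$, and the assumption on $g$ gives $\pm\Theta\ge0$. Using (9),
$$\sum_{\Lambda_+^S}|\Theta|\le\sum_{\Lambda_+^S}\Theta+2H=\sum_{\Lambda_-^S}\Theta+2H\le3H<9^{-\nu d}.$$
This contradicts (10). ∎

### C. Dimension, sample sizes, and accuracy

We can now match the upper and lower bounds.

**Theorem IV.8** *(Optimal limiting error):* For each $\alpha\in(0,1)$ there are $c_1,c_2>0$ such that, for all $n\ge2$ and $N\ge1$,
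$$c_1\frac{\sqrt n\,\min\{n,N\}}{N^2}\le\mathcal E(n,N)\le c_2\frac{\sqrt n\,\min\{n,N\}}{N^2},$$
$$c_1\frac{\sqrt n}{N^2}\le\mathcal E_{\rm ind}(n,N)\le c_2\frac{\sqrt n}{N^2}.$$
The upper bounds are attained by rules that depend on neither $h$ nor $\mathcal H$. The lower bounds hold already for the problems (5) with $\ell=1/4$.

*Proof. Upper bounds.* If $N<1200n$, the bound on $\mathcal E$ follows from Lemma IV.2 and (3). Otherwise, apply Proposition IV.4 with $M=\lfloor N/200\rfloor$ and with $2^L$ the largest power of two not exceeding $N/(1200n)$. Let $P_i$ be the law of $C_i(h,u)$. As a functional of the joint law,
$$A(P_i)\prod_{j\ne i}B(P_j)\tag{11}$$
has degree $576n2^L+86M\le N$. It is therefore the mean of a bounded function $G_i$ of the batch. Lemma IV.1 applies with $w=\prod_jB(P_j)$ and $\epsilon=3\sqrt n/(\alpha2^LM)=O(n^{3/2}/N^2)$.

Now suppose the components are independent. If $N<1200$, use Lemma IV.2. Otherwise choose $L$ and $M$ as for $n=1$, so that $A$ and $B$ each have degree $N$. Estimate each factor in (11) without bias from the $N$ samples of its own component. By independence, the product of these estimates has mean (11). This gives $\epsilon=O(\sqrt n/N^2)$.

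*Lower bound for $\mathcal E$.* Let $d:=\min\{m,N\}$, and take $f$ from Proposition IV.7. Pair the links of the two routes, and assign $\lfloor m/d\rfloor$ pairs to each of $d$ bits. Generate the noise $(Y,Y')$ of each pair from its bit by Lemma IV.6. Give all remaining components zero noise. Then $\Psi=c'\bar f$, where
$$c'=\frac{d\lfloor m/d\rfloor}{2m}\cdot\frac a{2\alpha}\ge\frac a{8\alpha}.$$
Apply Lemma IV.5 with $\mathcal P=\{P:|\bar f(P)|\ge\delta/4\}$, $\tau=c'\delta/4$, and $\ell=1/4$. The bound follows because $m\ge n/3$ and $d\ge\min\{n,N\}/3$.

*Lower bound for $\mathcal E_{\rm ind}$.* Let $r:=N+1$, and take the zigzag of the points $t_j=j/(r+1)$. Its height $\delta$ has order $N^{-2}$. Generate pair $i$ by Lemma IV.6 from two bits of mean $\theta_i$, with all $2m$ bits independent. A functional of degree $N$ is then a polynomial of degree at most $2N$ in each $\theta_i$.

Consider two priors under which the $\theta_i$ are independent copies of $t_j$. In both, $j+r$ is binomial with parameters $(2r,1/2)$. In the first, $j$ is conditioned to be even, and in the second, to be odd. A difference of order $2r$ annihilates polynomials of lower degree, so every functional of degree $N$ has the same mean under both priors. Yet $\Psi=a\delta/(4\alpha)$ on the first support and $\Psi=-a\delta/(4\alpha)$ on the second. Lemma IV.5 applies to the union of the two supports. ∎

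In high dimension, rescaling does not even improve the leading constant.

**Theorem IV.9** *(Exact constant in high dimension):* Fix $\alpha\in(0,1)$. As $N\to\infty$, uniformly over $n\ge N^4$,
$$\mathcal E(n,N)=(1+o(1))\,\frac{\beta_*}{2N}\sqrt{\frac{(1-\alpha)\,n}{\alpha}}.$$

*Proof.* The upper bound follows from Lemma IV.2 and (3). For the lower bound, put $\eta:=N^{-5/4}$ and $\tau:=e_N-2\eta$. By (3), $\tau=(1-o(1))e_N>0$.

Let $u$ range over $\Omega=\{0,1\}^n$. Suppose that a functional $g$ of degree $N$ satisfies $g\Psi>0$ whenever $|\Psi|\ge\tau$. Scale it so that $\max_P|g(P)|=1$, and let $Q$ attain this maximum. With $\lambda_j:=j\alpha\eta/N$, define
$$\bar g(P):=\sum_{j=0}^Ng\big((1-\lambda_j)P+\lambda_jQ\big).$$
This functional has degree $N$, and $|\bar g|\le N+1$.

Each of these mixtures changes $\Psi$ by at most $\lambda_j/\alpha\le\eta$. Thus, if $\pm\Psi(P)\ge e_N-\eta$, all terms of $\bar g(P)$ have sign $\pm$. The polynomial $\lambda\mapsto g((1-\lambda)P+\lambda Q)$ has modulus $1$ at $\lambda=1$. Lagrange interpolation at the points $\lambda_j$ then gives
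$$\pm\bar g(P)\ge\zeta:=(\alpha\eta/N)^N.$$

Now let $P$ be a product of Bernoulli laws with independent random parameters, drawn using (A2). Under the prior $+$, draw the parameters from $\mu_+$ on the first route and from $\mu_-$ on the second. Under the prior $-$, exchange the two measures. A leftover component is set to zero. Since $\bar g$ has degree at most $N$ in each parameter, it has the same mean under both priors.

Under the prior $\pm$, the mean of $\Psi$ is $\pm e_N$. By Hoeffding's inequality, $\pm\Psi\ge e_N-\eta$ except with probability at most $\exp(-4m\eta^2)\le\exp(-N^{3/2})$. Therefore
$$\pm\mathbb E_\pm\bar g\ge\zeta-(N+2)\exp(-N^{3/2})>0$$
for large $N$, because $\log(1/\zeta)=O(N\log N)$. This contradicts the equality of the two means.

So no such $g$ exists. Lemma IV.5 with $\ell=\tau/(1+2\tau)$ gives
$$\mathcal E(n,N)\ge\sqrt{2m}\,\frac{\tau}{1+2\tau}=(1-o(1))\sqrt n\,e_N,$$
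and (3) completes the proof. ∎

Solving the bounds of Theorem IV.8 for $N$ gives the sample requirement.

**Corollary IV.10** *(Optimal batch size):* Fix $\alpha\in(0,1)$, and let $n\ge2$ and $0<\epsilon\le1$. The least $N$ with $\mathcal E(n,N)\le\epsilon$ has order
$$\min\Big\{\frac{n^{3/4}}{\sqrt\epsilon},\ \frac{\sqrt n}{\epsilon}\Big\}.$$
The least $N$ with $\mathcal E_{\rm ind}(n,N)\le\epsilon$ has order $n^{1/4}/\sqrt\epsilon$.

**Remark IV.11** *(Scope):* The optimal rules have large constants and can have very large variance, and we make no claim about their speed of convergence. The lower bounds concern the recursion (4). They do not cover time-varying rules, or methods with further state such as quantile estimates, multipliers, or iterates outside $\mathcal H$. •

## V. Conclusions

For time-invariant projected SA on strongly monotone CVaR-based VIs with bounded costs and a fixed risk level, we have found the optimal limiting error in every dimension $n\ge2$ and for every batch size. The error per component has order $N^{-2}$ when the components are independent. Under arbitrary dependence it has order $\min\{n,N\}/N^2$. For $n\ge N^4$ it agrees asymptotically with the least possible bias of a CVaR estimator. The sharp dependence on $\alpha$ for $n<N$, and the leading constant in that range, remain open.
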